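# Two Samples Suffice: The Communication Cost of Curvature in Distributed Overparameterized Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Song, Tsaknakis, Yau, Wai and Hong showed that certain overparameterized models can be trained by distributed agents with a number of bits that is essentially independent of the parameter dimension $D$. We ask how far this extends to nonlinear models under the standard tangent kernel assumptions: the kernel has condition number at most $\kappa$, uniformly over the parameters, and the Jacobian has normalized Lipschitz constant $h$.

We show that two agents with one sample each need $\Omega(\kappa D h^{1-C/\sqrt\kappa})$ bits to reach a small constant loss, even with shared randomness and unlimited interaction. The bound holds for $\kappa\ge C$, $h\ge1$ and $D\ge C\log^2(\kappa h)$, where $C$ is an absolute constant. A quantized gradient method matches it up to a constant factor when $h\le e^{\sqrt\kappa}$. Without a curvature bound, a large constant condition number already forces $2^{\Omega(\sqrt D)}$ bits. In contrast, for each fixed $\kappa<3+2\sqrt2$, two agents can reach loss $\epsilon$ with $O(D\log(1/\epsilon))$ bits, whatever the curvature.

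## 1 Introduction

Communication is a main cost of distributed training, and most algorithms pay for it in proportion to the size of the model. This is especially unattractive when there are far more parameters than samples. Suppose that $K$ agents hold $N\ll D$ samples in total and wish to solve

$$
\min_{\theta\in\mathbb R^D} f(\theta)=\sum_{k=1}^K f_k(\theta),\qquad f_k(\theta)=\tfrac12\|G_k(\theta)-y_k\|^2. \tag{1}
$$

Here $G_k(\theta)$ lists the predictions on the samples of agent $k$, and $y_k$ lists their labels.

Song et al. [2022] proved that deterministic protocols for overparameterized problems need $\Omega(KN\log(N/\epsilon))$ bits. They also gave sketching algorithms for linear regression and for networks with one wide layer. The cost of these algorithms depends only logarithmically on $D$ and on the width of that layer, respectively. Both analyses rest on a well-conditioned Jacobian, which is also the usual explanation for the convergence of gradient descent on overparameterized models. This suggests the following question.

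> **(Q)** If the Jacobian of an overparameterized model is well conditioned everywhere, does the number of samples control the number of bits needed to train it?

**Contributions.** The answer is no. Over a wide range of parameters, two agents find two samples as hard as any number of samples.

- **Lower bound.** For $K=N=2$, $\kappa\ge C$, $h\ge1$ and $D\ge C\log^2(\kappa h)$, reaching a small constant loss takes $\Omega(\kappa Dh^{1-C/\sqrt\kappa})$ bits (Theorem 3.1). This can exceed every polynomial in $D$, although a solution can be described with $O(D\log\kappa)$ bits.
- **Matching algorithm.** Two agents with any number of samples need only $O(\kappa D(h+\log(1/\epsilon)))$ bits (Theorem 4.1). The lower bound is therefore tight at constant accuracy when $h\le e^{\sqrt\kappa}$.
- **A transition in the condition number.** If $\kappa<(\sqrt K+1)/(\sqrt K-1)$, a different algorithm has cost linear in $D$ and independent of $h$ (Theorem 4.2). A lower limit on $\kappa$ in Theorem 3.1 is thus necessary.

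The hard models are constructed for the purpose. We make no claim about a particular network architecture.

### 1.1 Related work

Earlier lower bounds fall into three groups.

The first group counts bits in distributed optimization. It starts with Tsitsiklis and Luo [1987] and includes Vempala et al. [2020], Korhonen and Alistarh [2021], and Ghadiri et al. [2024]. These works treat convex problems. The closest work is Song et al. [2022], which also proves a deterministic $\Omega(KD\log(D/\epsilon))$ bound for local losses satisfying the Polyak–Łojasiewicz (PL) condition. Neither of its lower bounds grows with conditioning or curvature.

The second group counts oracle calls. Gradient descent is optimal for finding stationary points [Carmon et al., 2020] and, among deterministic methods, for PL functions [Yue et al., 2023]. Two recent preprints use nested paths to prove oracle bounds for stationary points in fixed dimension [arXiv:2612.39689; arXiv:2612.42959]. Oracle bounds do not cover agents who know their own functions completely. Our setting also requires a gradient whose norm stays between two positive constants on the whole space, however many scales the construction uses.

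The third group studies the communication complexity of search problems. From Babichenko and Rubinstein [2017] and Babichenko et al. [2019] we take the idea of storing one party's local input in extra coordinates of the search point. We use the lifting theorem of Chattopadhyay et al. [2021] as a black box. Hiding a path in a continuous function goes back to Hirsch et al. [1989], and our reuse of variables resembles the checkpointing of Bennett [1989].

## 2 Preliminaries

Write $G=(G_1,\dots,G_K):\mathbb R^D\to\mathbb R^N$. Let $J(\theta)$ be its Jacobian and $r(\theta)=G(\theta)-y$ its residual. Norms are Euclidean or spectral.

**Assumption 1 (Conditioning).** The map $G$ is continuously differentiable, $\|r(0)\|\le1$, and the tangent kernel satisfies
$$\kappa^{-1}I\preceq J(\theta)J(\theta)^\top\preceq I\qquad\text{for all }\theta.$$

**Assumption 2 (Curvature).** $\|J(\theta)-J(\theta')\|\le h\|\theta-\theta'\|$ for all $\theta,\theta'$.

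These are global versions of the conditions used by Oymak and Soltanolkotabi [2019] and Liu et al. [2022]. The normalization loses no generality. Suppose the singular values lie in $[s_{\min},s_{\max}]$, the Jacobian is $L_J$-Lipschitz, and $\|r(0)\|\le R_0$. Rescaling then gives $\kappa=s_{\max}^2/s_{\min}^2$ and $h=L_JR_0/s_{\max}^2$. The product $\kappa h$ is the familiar Newton–Kantorovich parameter.

**Definition 1 (Problem class).** The class $\mathcal C_{\rm op}(\kappa,h)$ consists of the problems (1) satisfying Assumptions 1 and 2. The value $h=\infty$ means that Assumption 2 is dropped.

**Definition 2 (Protocols).** Agent $k$ knows $(G_k,y_k)$ and the parameters of the class, and has unlimited computing power. The agents exchange bits with a coordinator. A protocol *reaches loss $\epsilon$* if, on every instance, the coordinator outputs $\theta$ with $f(\theta)\le\epsilon$ with probability at least $2/3$. Shared randomness is free. The cost is the worst-case total number of bits.

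## 3 Communication Complexity Lower Bounds

**Theorem 3.1.** There are absolute constants $C,c,\epsilon_0>0$ with the following property. Let $K=N=2$, $\kappa\ge C$, $1\le h<\infty$ and $D\ge C\log^2(\kappa h)$. Every protocol that reaches loss $\epsilon_0$ on $\mathcal C_{\rm op}(\kappa,h)$ costs at least
$$c\,\kappa\,D\,h^{1-C/\sqrt\kappa}\quad\text{bits}.$$

Fixing a large $\kappa$ and taking $h=2^{c'\sqrt D}$, for a small constant $c'$, gives the following.

**Corollary 3.2.** There is an absolute constant $\kappa_0$ such that, for $K=N=2$ and all large $D$, reaching loss $\epsilon_0$ on $\mathcal C_{\rm op}(\kappa_0,\infty)$ costs $2^{\Omega(\sqrt D)}$ bits.

**Remark 1.** Both results extend, with adjusted constants, to $2\le K\le N\le D/2$. Add $N-2$ samples whose predictions are fresh coordinates of $\theta$ and whose labels are zero.

**Remark 2.** Under Assumption 1, every label vector can be fitted exactly. Moreover, $f$ and all the $f_k$ satisfy the PL condition with constant $1/\kappa$. The hard instances therefore have no spurious stationary points.

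The proof is in Appendix A. It places a secret at each leaf of a binary tree, and learning a leaf secret costs $\Omega(D)$ bits. The secret of an internal node is the sum of those of its children. Each node has a flat plateau with a hidden exit, and a slope toward the exit appears once both children have reached their own exits. Reaching small loss reveals the secret of the root.

The main difficulty is to keep the gradient norm bounded above and below, independently of the depth. We arrange that the squared slope contributed by a node is comparable to the weight it removes from its descendants. Both bounds then follow by induction, with no loss from one level to the next.

## 4 Algorithms and Upper Bounds

Both algorithms are deterministic, allow any $N$, and take $0<\epsilon<1/2$. They start from $\theta=0$ and $R=1$, maintain $\|r(\theta)\|\le R$, and stop when $R^2\le2\epsilon$.

### 4.1 Bounded curvature

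The first algorithm quantizes successive gradient differences, as in Magnússon et al. [2020] and Song et al. [2022]. Normalizing the steps avoids logarithmic factors in $D$ and $\kappa$.

**Algorithm 1.** With $\delta=R/(8\sqrt\kappa)$ and $L=1+hR$, repeat:

1. Each agent updates the coordinator's estimate $q_k$ so that $\|q_k-\nabla f_k(\theta)\|\le\delta/K$. Let $q=\sum_kq_k$.
2. If $\|q\|\le3\delta$, halve $R$.
3. Otherwise, broadcast a vector $v$ from a fixed $1/3$-net of the unit sphere with $\langle v,q\rangle\ge\frac23\|q\|$. Set $\theta\leftarrow\theta-(\delta/L)v$.

**Theorem 4.1.** For $h<\infty$, Algorithm 1 reaches loss $\epsilon$ on $\mathcal C_{\rm op}(\kappa,h)$ with
$$O\big(K\log(2K)\,\kappa D\,(h+\log(1/\epsilon))\big)\quad\text{bits}.$$

**Corollary 4.2.** Fix $\epsilon\in(0,\epsilon_0]$. Under the conditions of Theorem 3.1, if $h\le e^{\sqrt\kappa}$, then the optimal cost is $\Theta(\kappa hD)$, for both deterministic and randomized protocols.

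### 4.2 Small condition number

The second algorithm is of nonlinear Kaczmarz type. One agent at a time follows its own Gauss–Newton flow, which needs no communication however much the flow bends.

**Algorithm 2.** Let $\alpha=\frac{\kappa-1}{\kappa+1}$ and $\eta=1-\alpha\sqrt K$. With $\delta=\eta R/(2\sqrt K)$, repeat:

1. Each agent reports whether $\|r_k(\theta)\|\ge\alpha R+\delta$.
2. If some agent $k$ does, choose one. It fixes $e=r_k(\theta)/\|r_k(\theta)\|$ and follows $\dot\theta=-J_k^\top(J_kJ_k^\top)^{-1}e$ for time $\delta/2$. The endpoint, rounded to accuracy $\eta^2R/(32K)$, is broadcast as the new $\theta$.
3. Set $R\leftarrow(1-\eta^2/(32K))R$.

**Theorem 4.3.** Let $K\ge2$ and $\kappa<(\sqrt K+1)/(\sqrt K-1)$, so that $\eta>0$. Algorithm 2 reaches loss $\epsilon$ on $\mathcal C_{\rm op}(\kappa,\infty)$ with
$$O\big(K^2\eta^{-2}\log(2K/\eta)\,D\log(1/\epsilon)\big)\quad\text{bits}.$$
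For $K=2$, the condition is $\kappa<3+2\sqrt2$.

## 5 Conclusion

Overparameterization and a well-conditioned tangent kernel do not suffice for dimension-independent communication. In the range of Corollary 4.2, the cost of fitting two samples is of the order of the dimension times the Newton–Kantorovich parameter.

Three gaps remain. We locate the onset of curvature dependence for two agents only between $3+2\sqrt2$ and a large constant. For fixed large $\kappa$, we place the exponent of $h$ only between $1-C/\sqrt\kappa$ and $1$. We also do not determine the optimal dependence on $K$.

## A The Proof of Theorem 3.1

The argument has five steps.

- **Step 1:** A discrete problem on a tree of height $m$ needs $\Omega(2^mD)$ bits.
- **Step 2:** Each party turns its input into a scalar function.
- **Step 3:** These functions have slope and curvature bounded independently of $m$.
- **Step 4:** Their sum has a small gradient only near the answer.
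- **Step 5:** A dilation removes the remaining critical points and gives the model.

Below, $C$ and $c$ denote absolute positive constants that may change from line to line. A function is *regular* if its gradient is $C$-Lipschitz. All our functions have locally Lipschitz gradients, so it suffices to bound second derivatives almost everywhere.

We use two standard facts about a regular function $\varphi$ on a Euclidean space:

$$
\varphi\ge0\ \Longrightarrow\ \|\nabla\varphi\|^2\le C\varphi,\tag{2}
$$
$$
\varphi\ge\lambda^2>0\ \Longrightarrow\ \sqrt\varphi\text{ is }C\text{-Lipschitz and }\lambda\sqrt\varphi\text{ is regular}.\tag{3}
$$

The first follows from one gradient step. The second follows from the first and the chain rule.

Let $S(t)=\sin^2(\pi t/2)$ on $[0,1]$, extended by $0$ on the left and by $1$ on the right. Then

$$
S'=\pi\sqrt{S(1-S)},\qquad 1-S(t)=S(1-t),\qquad S(t/n)\ge S(t)/n^2\quad(n\ge1).\tag{4}
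$$

For each length $n$, fix unit vectors $e(w)\in\mathbb R^{16n}$, $w\in\{0,1\}^n$, at pairwise distance at least $1$. Normalized random sign vectors have this property with positive probability, by Hoeffding's inequality.

### A.1 Step 1: A discrete problem

**Lemma A.1** (Chattopadhyay et al. [2021], Theorem 1.2 of the arXiv version, for the inner product gadget). There is a constant $C_0$ such that the following holds. Consider a search problem on $n$ input bits, and let $b\ge C_0\log_2n$. Replace each input bit by the inner product modulo $2$ of two $b$-bit strings, one held by Alice and one by Bob. The resulting problem has public-coin communication complexity $\Omega((Q-O(1))b)$ at error $1/3$. Here $Q$ is the randomized query complexity of the original problem at error $1/3+2^{-b/16}$.

Let $m\ge1$ and $D\ge Cm^2$. Set
$$p=2(m+\lceil\log_2D\rceil+2),\qquad b=\lceil 2C_0+64\rceil p,\qquad l=\lfloor D/(32pb)\rfloor.$$
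For large $C$, the ratio $p^2/D$ is as small as we need. In particular, $l\ge1$ and $D/64\le plb\le D/32$.

Take a complete binary tree of height $m$ with root $o$. The left and right children of $\nu$ are $\nu0$ and $\nu1$. The query problem has two kinds of input bits.

- Each leaf $\nu$ has $p$ groups of $l$ bits. Their parities form its *secret* $v_\nu\in\mathbb F_2^p$. For an internal node, put $v_\nu=v_{\nu0}+v_{\nu1}$.
- For each node $\nu$ and each $u\in\mathbb F_2^p$, there is a *test bit*, promised to equal $\mathbf 1[u=v_\nu]$.

The task is to output $v_o$. Any output is allowed if the promise fails. There are at most $2^{2p}$ input bits.

**Lemma A.2.** The two-party version of this problem needs $\Omega(2^mD)$ bits.

*Proof.* Choose the leaf bits uniformly, and consider a deterministic algorithm making at most $Q=2^mpl/4$ queries. Call a leaf *read* once $p/2$ of its groups have been queried completely.

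Consider a modified game in which a leaf's secret is revealed when it becomes read. A test at $\nu$ is answered truthfully if all leaves below $\nu$ are read, and with $0$ otherwise.

Condition on any history of this game. The secret of an unread leaf has at least $p/2$ coordinates that are jointly uniform and independent of the other leaves. So if $\nu$ has an unread leaf below it, $v_\nu$ takes any given value with probability at most $2^{-p/2}$. The modified game therefore gives some false answer with probability at most $Q2^{-p/2}$.

At most $2Q/(pl)=2^{m-1}$ leaves are read, so the output in the modified game is correct with probability at most $2^{-p/2}$. The success probability in the true game is thus at most $(Q+1)2^{-p/2}\le1/2$. Yao's principle and Lemma A.1 give $\Omega(Qb)=\Omega(2^mD)$. ∎

We describe the two-party input by *keys*. For each key $j$, Alice has a string $w_j$, and Bob has a function $Y_j$ determined by his strings.

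- For a test key $j=(\nu,u)$, we have $w_j\in\{0,1\}^b$ and $Y_j(w_j)=\mathbf 1[u=v_\nu]$.
- For a leaf key $j=\nu$, we have $w_j\in\{0,1\}^{plb}$ and $Y_j(w_j)=v_\nu$.

### A.2 Step 2: The two functions

**Scales.** Let $\Lambda\ge1$ and $\omega=2+1/\Lambda$, and assume $\omega^m\ge\Lambda^2$. Define
$$s_i=\omega^{i/2}+\omega^i/\Lambda,\qquad W_i=2W_{i-1}+4s_i,\qquad W_{-1}=0.$$
Then $\sqrt2\le s_{i+1}/s_i\le3$. Summing two geometric series gives
$$W_i\le4\left(\frac{2^i}{1-\sqrt\omega/2}+\frac{\omega^i}{\Lambda(1-2/\omega)}\right)\le44\,\omega^i.$$
Put $s=s_m$ and $W=100\,\omega^m$. A node $\nu$ of height $i$ has $s_\nu=s_i$ and $W_\nu=W_i$, except that $W_o=W\ge2W_m$. We have

$$
W_\nu\le100\min(s_\nu^2,\Lambda s_\nu),\qquad \Lambda\le s,\qquad 50\Lambda\le W/s\le100\Lambda.\tag{5}
$$

**Variables.** There are $2m+1$ *slots*. The root has its own slot. At each lower height, all left children share one slot and all right children share another.

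Slot $a$ has the scale $s_a$ of its nodes, a *position* $x_a\in\mathbb R^{16p}$, and a *claim* $\beta_a\in\mathbb R^{16b}$. One further claim $\beta_*\in\mathbb R^{16plb}$ has height $0$ and scale $s_0$. We call these vectors the *blocks* of $z=(x,\beta)$. Their total dimension is at most $D-2$, and $\sum_as_a^2\le Cs^2$.

For a node $\nu$ in slot $a$, write
$$\rho_\nu=\|x_a/s_a\|,\qquad \rho_{\nu,u}=\|x_a/s_a-20e(u)\|\quad(u\in\mathbb F_2^p).$$

**Bob's function.** Bob decodes the claims with the *readouts*
$$\vartheta_{\nu,u}=\sum_{w:\,Y_{\nu,u}(w)=1}S\big(2-5\|\beta_a/s_a-e(w)\|\big),$$
$$H_{\nu,u}=\sum_{w:\,Y_\nu(w)=u}S\big(2-5\|\beta_*/s_0-e(w)\|\big)\qquad(\nu\text{ a leaf}).$$
For every node, define
$$P_\nu=\sum_u\vartheta_{\nu,u}S(7-\rho_{\nu,u}),\qquad Z_\nu=\sum_u\vartheta_{\nu,u}S(1-\rho_{\nu,u}/7),$$
$$F_{\nu,u}=\vartheta_{\nu,u}S(1-\rho_{\nu,u}),\qquad F_\nu=\sum_uF_{\nu,u},$$
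$$X_\nu=S(16-\rho_\nu),\qquad B_\nu=S\big((45-\rho_\nu)/30\big),\qquad q_\nu=(1-P_\nu)X_\nu.$$
Here $F_\nu$ signals that $\nu$ has reached its exit, and $q_\nu$ will be the weight of its descendants.

For internal nodes, let $H_{\nu,u}=\sum_{u'+u''=u}F_{\nu0,u'}F_{\nu1,u''}$. For all nodes, let
$$H_\nu=\sum_uH_{\nu,u},\qquad T_\nu=\sum_uH_{\nu,u}S(1-\rho_{\nu,u}/50).$$
The term $T_\nu$ supplies the slope toward the exit.

In each of these sums, the summands have disjoint supports. Hence all these functions take values in $[0,1]$ and are regular as functions of the rescaled blocks $x_a/s_a$ and $\beta_a/s_a$. Also $F_\nu\le Z_\nu\le P_\nu$ and $X_\nu\le B_\nu$.

Define rewards recursively by

$$
\begin{aligned}
I_\nu&=U_{\nu0}+F_{\nu0}U_{\nu1}+s_\nu T_\nu,\\
U_\nu&=W_\nu P_\nu+s_\nu Z_\nu+(1-P_\nu)(X_\nu I_\nu+s_\nu B_\nu),
\end{aligned}\tag{6}
$$

with $I_\nu=s_\nu T_\nu$ at leaves. By induction, a node of height $i$ satisfies

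$$
0\le I_\nu\le W_i-s_i,\qquad 0\le U_\nu\le W_\nu+s_\nu.\tag{7}
$$

If $F_\nu>0$, then $\rho_\nu>19$, so $X_\nu=0$ nearby. In that case $U_\nu$ depends locally only on the blocks of its own slot.

Bob's function is
$$\psi_2=\sqrt{1+V}-1+W+s-U_o,\qquad V(x)=\sum_a\|x_a\|^2S(\|x_a\|/s_a-30).$$
By (7) and $W\ge2W_m$,

$$
\psi_2\ge(1-P_o)W/2.\tag{8}
$$

**Alice's function.** Set $\Gamma_o=1$ and
$$\Gamma_{\nu0}=\Gamma_\nu S(17-\rho_{\nu0}),\qquad \Gamma_{\nu1}=\Gamma_\nu S(\rho_{\nu0}-18).$$
Distinct nodes of equal height have $\Gamma_\nu$ with disjoint supports. We also have:

$(\ast)$ If $\Gamma_\nu(x)<1$, then the coefficient of $I_\nu$ in $U_o$ vanishes at all positions near $x$, whatever the readouts are.

Indeed, some factor of $\Gamma_\nu$ is below $1$. If it comes from a left child $\pi0$, then $\rho_{\pi0}>16$ and $X_{\pi0}=0$ nearby. If it comes from a right child $\pi1$, then $\rho_{\pi0}<19$ and $F_{\pi0}=0$ nearby.

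Assign the test key $(\nu,u)$ to the claim in the slot of $\nu$, with *window*
$$\Omega_{\nu,u}=\Gamma_{\mathrm{parent}(\nu)}S(8-\rho_{\nu,u}).$$
The first factor is omitted at the root. Assign the leaf key $\nu$ to $\beta_*$, with window $\Omega_\nu=\Gamma_\nu$. Keys assigned to the same claim have windows with disjoint supports.

For each claim, including $\beta_*$, put
$$A_a(x)=s_a\sum_{j\text{ assigned to }\beta_a}\Omega_j(x)\,e(w_j),\qquad E_a=\beta_a-S\Big(2-\frac{\|\beta_a\|}{4s_a}\Big)A_a(x).$$
Alice's function is
$$\psi_1=M\Lambda\Big(\sqrt{\Lambda^2+\|E\|^2}-\Lambda\Big),$$
where $M$ is an absolute constant chosen in Lemma A.6. It pulls each claim toward the encoding of the string that Bob needs at the current position. Each $\psi_k$ depends on the input of one party only.

### A.3 Step 3: Upper bounds on the derivatives

Call a function of $z$ *tame* if it is regular, is bounded in absolute value by $Cs^2$, and is locally independent of any block whose norm exceeds $45$ times its scale.

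**Lemma A.3.** The functions $U_o$, $\|E\|^2-\|\beta\|^2$ and $V-\|x\|^2$ are tame.

*Proof.* Boundedness and local independence follow from the definitions, (5) and (7). The function $V-\|x\|^2$ is a sum of regular functions of separate blocks. It remains to prove that the first two functions are regular.

Unrolling (6) gives
$$U_o=\sum_\nu\Pi_\nu\big[W_\nu P_\nu+s_\nu Z_\nu+s_\nu(1-P_\nu)(X_\nu T_\nu+B_\nu)\big].$$
Here $\Pi_\nu$ is the product of $q_\pi$ over the proper ancestors $\pi$ of $\nu$, and of $F_{\pi0}$ over the right children $\pi1$ on the path from $o$ to $\nu$. By $(\ast)$, at most two nodes of each height contribute near any point. Similarly, at most one key contributes to each $\|E_a\|^2-\|\beta_a\|^2$.

So both functions are locally sums of $O(1)$ terms per height. By (5), a term of height $i$ is $O(s_i^2)$ times a product of factors in $[-1,1]$. Each factor is a regular function of $O(1)$ rescaled blocks of height at least $i-1$, and each block occurs in $O(1)$ factors. The second derivative of such a term in a direction $\zeta$ is therefore at most
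$$C\Big(\sum_{j\ge i-1}\frac{s_i}{s_j}\|\zeta^{(j)}\|\Big)^2\le C\Big(\sum_{j\ge i-1}2^{-(j-i)/2}\|\zeta^{(j)}\|\Big)^2$$
in absolute value, where $\zeta^{(j)}$ collects the blocks of height $j$. By Young's convolution inequality, the sum over $i$ is at most $C\|\zeta\|^2$. ∎

**Lemma A.4.** $\|\nabla U_\nu\|\le C\Lambda$ everywhere, for every $\nu$.

*Proof.* Let $\partial_\nu$ be the gradient in the two blocks of the slot of $\nu$. Dropping the subscript $\nu$ from the functions,
$$\partial_\nu U=(W_\nu-XI-s_\nu B)\partial_\nu P+s_\nu\partial_\nu Z+(1-P)(I\partial_\nu X+s_\nu\partial_\nu B)+qs_\nu\partial_\nu T.$$
Apply (2) to $P,Z,F,X,B$ and to their complements, in the rescaled blocks. Use (5) and the inequalities
$$Z\le P\le1-q,\qquad 1-B\le1-X\le1-q,\qquad q\le1-P\le1-Z\le1-F.$$
For a large absolute constant $C_1$ and any fixed $0\le\lambda\le W_\nu+s_\nu$, we obtain

$$
\|\partial_\nu U_\nu\|^2\le C_1\Lambda^2(1-q_\nu+H_\nu),\qquad
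\|\partial_\nu(U_\nu+\lambda F_\nu)\|^2\le C_1\Lambda^2(1-F_\nu).\tag{9}
$$

We show by induction that $\|\nabla U_\nu\|^2\le C_1\Lambda^2$.

Suppose that $\nu$ is a leaf, or that $H_\nu=F_{\nu0}F_{\nu1}>0$. Then $U_\nu$ depends locally only on $\beta_*$ and the slots of $\nu$ and its children. The bound follows directly from (5) and (6), if $C_1$ is large enough.

Otherwise $H_\nu=T_\nu=0$, and $\nabla T_\nu=0$ because $T_\nu\ge0$. By (9),
$$\|\nabla U_\nu\|^2\le C_1\Lambda^2(1-q_\nu)+q_\nu^2\|\nabla(U_{\nu0}+F_{\nu0}U_{\nu1})\|^2.$$
If $F_{\nu0}=0$, the last gradient equals $\nabla U_{\nu0}$. If $F_{\nu0}>0$, then $U_{\nu0}$ and $U_{\nu1}$ depend locally on disjoint sets of blocks. By (9), the last squared norm is then at most
$$C_1\Lambda^2(1-F_{\nu0})+F_{\nu0}^2\|\nabla U_{\nu1}\|^2.$$
Since $1-t+t^2\le1$ on $[0,1]$, the induction closes. ∎

### A.4 Step 4: Lower bounds on the gradient

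A bar denotes the *ideal* version of a function, in which all readouts $\vartheta_{\nu,u}$ and all leaf readouts $H_{\nu,u}$ are replaced by $\mathbf 1[u=v_\nu]$. Ideal functions depend only on $x$.

**Lemma A.5.** There is an absolute constant $c_1>0$ such that the following holds. If $\|x_a\|\le31s_a$ for all $a$, then for every node $\nu$ and every $\lambda\ge0$,

$$
\|\nabla(\bar U_\nu+\lambda\bar F_\nu)\|^2+c_1\bar F_\nu^2\ge c_1/2.\tag{10}
$$

*Proof.* All functions in this proof are ideal, so we omit the bars. We also omit the subscript $\nu$ where possible. Let $a$ be the slot of $\nu$, and write $\rho=\rho_\nu$ and $\rho'=\rho_{\nu,v_\nu}$.

*The node's own slope.* By (6) and (7), $U+\lambda F$ depends on $x_a$ only through $\rho$ and $\rho'$, and is nonincreasing in each. Its gradient in $x_a$ is therefore $-\mu n-\mu'n'$, where $n,n'$ are the corresponding outward unit vectors. Keeping only some of the nonnegative terms,
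$$\mu\ge\frac{1-P}{30}S'\Big(\frac{45-\rho}{30}\Big),\qquad
\mu'\ge\frac17S'\Big(1-\frac{\rho'}7\Big)+\frac{qH}{50}S'\Big(1-\frac{\rho'}{50}\Big).$$

By (4), we have $1-B\ge(1-X)/900$, $Z\ge P/49$ and $1-Z\ge(1-F)/49$. Also $B\ge c$, because $\rho\le31$. If $q>0$, then $6<\rho'<36$. Hence
$$\mu^2+\mu'^2\ge c\big[(1-P)^2(1-X)+P(1-F)+q^2H^2\big].$$

The two vectors cannot cancel. Indeed, $\mu=0$ unless $\rho\ge15$ and $\rho'\ge6$, and in that case the law of cosines gives
$$\langle n,n'\rangle=-1+\frac{(\rho+\rho')^2-400}{2\rho\rho'}\ge-1+\frac{41}{2\cdot31\cdot51}.$$
Thus $\|\mu n+\mu'n'\|^2\ge c(\mu^2+\mu'^2)$.

If $F>0$, then $P=1$ and $q=0$. If $F=0$, we use $1-q\le2[P+(1-P)^2(1-X)]$. In both cases,

$$
\|\nabla_{x_a}(U+\lambda F)\|^2\ge c_1\big[(1-q)(1-F)+q^2H^2\big].\tag{11}
$$

*The induction.* If $F>0$, then (11) gives (10), since $1-F+F^2\ge3/4$.

Now let $F=0$. Write $\nabla_<$ for the gradient in the positions of lower height. By (11), the left side of (10) is at least
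$$c_1(1-q)+q^2\big(c_1H^2+\|\nabla_<I\|^2\big).$$
Since $1-t+t^2/2\ge1/2$ for all $t$, it suffices to prove

$$
c_1H^2+\|\nabla_<I\|^2\ge c_1/2.\tag{12}
$$

At a leaf, $H=1$. At an internal node, $H=F_{\nu0}F_{\nu1}$ and
$$I=U_{\nu0}+F_{\nu0}(U_{\nu1}+\lambda'F_{\nu1}),\qquad \lambda'=s_\nu S(1-\rho'/50)\ge0.$$
If $F_{\nu0}=0$, then $\nabla_<I=\nabla U_{\nu0}$, and (12) is the induction hypothesis for $\nu0$.

If $F_{\nu0}>0$, apply (11) to the position of $\nu0$, and apply the induction hypothesis for $\nu1$ to the remaining positions. The left side of (12) is then at least
$$c_1(1-F_{\nu0})+F_{\nu0}^2\,c_1/2\ge c_1/2.\qquad∎$$

**Lemma A.6.** For a suitable absolute constant $M$, the function $\psi=\psi_1+\psi_2$ has the following properties.

(a) If $\psi(z)<W/2$, then $\|x_o/s-20e(v_o)\|<7$. In particular, $z$ determines $v_o$.

(b) There is an absolute constant $\delta_0\in(0,1)$ such that $\|\nabla\psi(z)\|\le\delta_0$ implies $\|z\|+\psi(z)\le Cs$.

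*Proof.* Let $z=(x,\beta)$, $z^\circ=(x,A(x))$ and $d=\|\beta-A(x)\|$.

We first show that $U_o=\bar U_o$ near $z^\circ$. If $\Omega_j(x)=1$, the claim assigned to $j$ equals $s_ae(w_j)$ at $z^\circ$. The readouts of key $j$ then take their ideal values in a neighborhood. If $\Omega_j(x)<1$, these readouts do not affect $U_o$ nearby, either by $(\ast)$ or because $\rho_{\nu,u}>7$.

In particular, $\nabla_\beta\psi_2(z^\circ)=0$. Lemmas A.3 and A.4 give
$$\|\nabla_\beta\psi_2(z)\|\le C_2\min(d,\Lambda),$$
where $C_2$ does not depend on $M$.

For fixed $x$, the map $\beta\mapsto E$ is the identity plus a $1/2$-Lipschitz map, and it vanishes at $A(x)$. Thus $\|E\|\ge d/2$, and
$$\|\nabla_\beta\psi_1(z)\|\ge\frac{M\Lambda\|E\|}{2\sqrt{\Lambda^2+\|E\|^2}}\ge\frac M6\min(d,\Lambda).$$
Choose $M=6(C_2+1)$. Then

$$
\|\nabla_\beta\psi(z)\|\ge\min(d,\Lambda).\tag{13}
$$

(a) The function $\beta\mapsto\psi(x,\beta)$ is coercive. By (13), its only critical point is $A(x)$. Hence (8) gives
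$$\psi(z)\ge\psi(z^\circ)\ge(1-\bar P_o)W/2.$$
So $\psi(z)<W/2$ forces $\bar P_o>0$, which is the assertion.

(b) By (13), $d\le\delta_0$. The function $\psi$ is regular by (3) and Lemma A.3. Since $\nabla\psi_1(z^\circ)=0$, we get
$$\big\|\nabla\sqrt{1+V}-\nabla\bar U_o\big\|=\|\nabla\psi(z^\circ)\|\le C\delta_0.$$

The gradient of $V$ is supported on positions with $\|x_a\|>30s_a$, and points radially outward there. The reward $\bar U_o$ depends on such positions only through the radially nonincreasing functions $B_\nu$, with nonnegative coefficients. The two gradients above therefore have a nonpositive inner product, and each has norm at most $C\delta_0$.

Write $\rho=\|x_a\|/s_a$ and $S=S(\rho-30)$. By (4), the radial derivative of $\|x_a\|^2S$ is
$$\|x_a\|\big(2S+\pi\rho\sqrt{S(1-S)}\big)\ge2\|x_a\|\sqrt S.$$
Thus $\|\nabla\sqrt{1+V}\|^2\ge V/(1+V)$. For small $\delta_0$, this forces $V<1$, and so $\|x_a\|\le31s_a$ for all $a$.

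For small $\delta_0$, Lemma A.5 now gives $\bar F_o>0$. Therefore $\bar U_o\ge W$ and $\psi(z^\circ)\le1+s$. Since $\|A(x)\|\le Cs$ and $d\le\delta_0$, both bounds in (b) follow. ∎

### A.5 Step 5: The model

The function $\psi$ still has minimizers, at which its gradient vanishes. We turn them into an unbounded descending valley. Introduce scalar variables $\tau$ and $t$, and put
$$\sigma=\sqrt{1+\tau^2/s^2},\qquad a_k(z,\tau)=\sigma\psi_k(z/\sigma).$$
Note that $\sigma\ge1$, $|\sigma'|\le1/s$ and $\sigma''=1/(s^2\sigma^3)$.

**Lemma A.7.** The functions $a_1$ and $a_2$ are regular and $C\Lambda$-Lipschitz.

*Proof.* Let $\varphi$ be tame and let $z'=z/\sigma$. Then $\|\nabla\varphi\|\le Cs$ by (2). In $\langle\nabla\varphi(z'),z'\rangle$ and $\nabla^2\varphi(z')z'$, only blocks of norm at most $45$ times their scale contribute. These blocks have total norm at most $Cs$.

For $j\in\{1,2\}$, the function $\hat\varphi=\sigma^j\varphi(z/\sigma)$ therefore satisfies
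$$\|\nabla_z^2\hat\varphi\|\le C,\quad\|\partial_\sigma\nabla_z\hat\varphi\|\le Cs,\quad|\partial_\sigma^2\hat\varphi|\le Cs^2,\quad|\partial_\sigma\hat\varphi|\le C\sigma s^2.$$
By the chain rule, $\hat\varphi$ is regular in $(z,\tau)$.

Lemma A.3 and $\Lambda\le s$ now show that
$$\sigma^2\big(\Lambda^2+\|E(z/\sigma)\|^2\big)\qquad\text{and}\qquad\sigma^2\big(1+V(x/\sigma)\big)$$
are regular. They are at least $\Lambda^2$ and $1$, respectively. So (3) handles the square-root terms in $a_1$ and $a_2$.

The term $\sigma U_o(z/\sigma)$ is regular by the case $j=1$. Its $z$-gradient is $\nabla U_o(z')$, and its $\tau$-derivative is
$$\sigma'\big(U_o(z')-\langle\nabla U_o(z'),z'\rangle\big).$$
Both are $O(\Lambda)$, by Lemma A.4 and (5).

The remaining terms are $\sigma$ times constants of size $O(\Lambda s)$. They satisfy both bounds as well. ∎

For $\theta=(z,\tau,t)$, padded with unused coordinates, define
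$$G_1(\theta)=\Lambda t+a_1(z,\tau),\qquad G_2(\theta)=-\Lambda t+a_2(z,\tau)-\frac{W\tau}{4s},$$
with both labels zero. Alice knows $G_1$ and Bob knows $G_2$. By Lemma A.7 and (5), the Jacobian has norm at most $C\Lambda$ and is $C$-Lipschitz. Also $\|G(0)\|\le C\Lambda s\le C\omega^m$.

**The smallest singular value.** We have
$$G_1+G_2=\sigma\psi(z')-\frac{W\tau}{4s},\qquad z'=z/\sigma.$$
Its $z$-gradient is $\nabla\psi(z')$. If this has norm at most $\delta_0$, then Lemma A.6(b) and (5) give
$$\partial_\tau(G_1+G_2)=\sigma'\big(\psi(z')-\langle\nabla\psi(z'),z'\rangle\big)-\frac W{4s}\le C-12\Lambda.$$
Thus $\|\nabla(G_1+G_2)\|\ge\delta_0$ everywhere, once $\Lambda$ exceeds an absolute constant.

For $\xi\in\mathbb R^2$, write
$$J^\top\xi=(\xi_1-\xi_2)\nabla G_1+\xi_2\nabla(G_1+G_2).$$
The $t$-coordinate shows that $\Lambda|\xi_1-\xi_2|\le\|J^\top\xi\|$. Since $\|\nabla G_1\|\le C\Lambda$, we also get $\delta_0|\xi_2|\le C\|J^\top\xi\|$. Hence $s_{\min}(J)\ge c$ everywhere.

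**Decoding.** If $\|G(\theta)\|\le W/8$, then $G_1+G_2<W/4$. Since $\sigma\ge\max(1,\tau/s)$, this gives $\psi(z/\sigma)<W/2$. By Lemma A.6(a), $\theta$ determines $v_o$.

**Choice of parameters.** Let $m$ be the largest integer with $\omega^m\le3h\Lambda^2$. Then $\omega^m\ge h\Lambda^2\ge\Lambda^2$, as required. Rescale the model to
$$\widetilde G(\theta)=\frac{G(\omega^m\theta/\Lambda)}{C_3\,\omega^m}.$$
For a large absolute constant $C_3$, we have $\|\widetilde G(0)\|\le1$. The Jacobian of $\widetilde G$ is $h$-Lipschitz, and its singular values lie in $[c_2/\Lambda,1]$ for an absolute constant $c_2>0$.

Take $\Lambda=c_2\sqrt\kappa$, which is large enough when $\kappa\ge C$. The rescaled problem then belongs to $\mathcal C_{\rm op}(\kappa,h)$. Since $m=O(\log(\kappa h))$, the hypothesis on $D$ ensures $D\ge Cm^2$.

Loss at most $\epsilon_0=72/C_3^2$ implies $\|G\|\le12\,\omega^m\le W/8$ at the corresponding point. A protocol reaching this loss therefore solves the problem of Lemma A.2: Bob simulates the coordinator, decodes $v_o$, and announces it with $p$ further bits. The protocol must cost $\Omega(2^mD)$.

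Finally, $\log_2\omega\le1+1/\Lambda$ and $\Lambda^{2/\Lambda}\le e$, so
$$2^m\ge(h\Lambda^2)^{1-1/\Lambda}\ge e^{-1}\Lambda^2h^{1-1/\Lambda}\ge c\,\kappa\,h^{1-C/\sqrt\kappa}.$$
This proves Theorem 3.1. ∎

## B The Proof of Theorem 4.1

Call the iterations with a fixed value of $R$ a *phase*. We bound the length of a phase and then count bits.

**Step 1: Progress.** Suppose $\|r(\theta)\|\le R$. Since $\nabla f=J^\top r$, for every $\theta'$ we have
$$\|\nabla f(\theta')-\nabla f(\theta)\|\le\|r(\theta')-r(\theta)\|+\|J(\theta')-J(\theta)\|\,\|r(\theta)\|\le L\|\theta'-\theta\|.$$
The same bound holds for each $f_k$.

If $\|q\|\le3\delta$, then $\|r\|\le\sqrt\kappa\|\nabla f\|\le4\sqrt\kappa\,\delta=R/2$. Halving $R$ is therefore valid.

Otherwise $\langle v,\nabla f\rangle\ge\delta$, and the step decreases $f$ by at least $\delta^2/(2L)$. Since $f\le R^2/2$, a phase has at most $64\kappa(1+hR)$ such steps. Summing over $R=1,\frac12,\frac14,\dots$ gives $O(\kappa(h+\log(1/\epsilon)))$ iterations.

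**Step 2: Bits.** A point in a known ball of radius $a$ in $\mathbb R^D$ can be sent to accuracy $a'$ with $O(D\log(2+a/a'))$ bits, by the volumetric bound on nets.

At the start of a phase, $\|\nabla f_k\|\le R$, so the first estimate costs $O(D\log(2K\kappa))$ bits per agent. Each step moves $\nabla f_k$ by at most $\delta$, so each later estimate costs $O(D\log(2K))$ bits per agent. Each broadcast costs $O(KD)$ bits. Adding these costs gives the theorem. ∎

## C The Proof of Theorem 4.3

We bound the effect of one agent's flow on the others, show that the residual contracts, and count bits.

**Step 1: The effect on other agents.** We use the argument behind the Kantorovich inequality. Let $\Theta=JJ^\top$, and let $v\in\mathbb R^N$ be supported on the samples of agent $k$. Since $(\Theta-\kappa^{-1}I)(I-\Theta)\succeq0$,
$$\frac2{\sqrt\kappa}\|\Theta v\|\|v\|\le\|\Theta v\|^2+\frac{\|v\|^2}\kappa\le\Big(1+\frac1\kappa\Big)\langle v,\Theta v\rangle\le\Big(1+\frac1\kappa\Big)\|v\|\,\|(\Theta v)_k\|.$$
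The part of $\Theta v$ outside block $k$ therefore has norm at most $\gamma\|(\Theta v)_k\|$, where
$$\gamma=\frac{\kappa-1}{2\sqrt\kappa}=\frac{\alpha}{\sqrt{1-\alpha^2}}<1.$$

The vector field in Algorithm 2 is continuous and has norm at most $\sqrt\kappa$. By Peano's theorem, a solution exists for all times, and any solution will do. Along it, $\dot r=-\Theta v$, where $v$ is $(J_kJ_k^\top)^{-1}e$ padded with zeros. So $\dot r_k=-e$, and the other residuals move at joint speed at most $\gamma$.

**Step 2: Contraction.** If no agent reaches the threshold, then
$$\|r\|\le\sqrt K(\alpha R+\delta)=(1-\eta/2)R,$$
and the update of $R$ is valid.

Otherwise, let $a=\|r_k\|\ge\alpha R+\delta$, and let $b$ be the joint norm of the other residuals. Then $\gamma b\le\gamma R\sqrt{1-\alpha^2}=\alpha R$, so $a-\gamma b\ge\delta$. After the flow,
$$\|r\|^2\le\Big(a-\frac\delta2\Big)^2+\Big(b+\frac{\gamma\delta}2\Big)^2\le R^2-\delta(a-\gamma b)+\frac{\delta^2}2\le R^2\Big(1-\frac{\eta^2}{8K}\Big).$$
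Thus $\|r\|\le(1-\eta^2/(16K))R$. Since $G$ is $1$-Lipschitz, rounding adds at most $\eta^2R/(32K)$. The update of $R$ is again valid.

**Step 3: Bits.** The displacement is at most $\sqrt\kappa\,\delta/2\le R$. Each iteration therefore costs $O(KD\log(2K/\eta))$ bits. There are $O(K\eta^{-2}\log(1/\epsilon))$ iterations, which gives the stated bound. ∎
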